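# Context-aware Data Aggregation with Correlated Users: Tight Limits of Interaction under Local Information Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local information privacy (LIP) bounds the ratio between the posterior and the prior of each user's data. For independent users, one round of reports is optimal for a survey. We determine what happens under weak correlation, when the same pure bound must hold for every user given all published reports. The prior is a known Ising distribution on $N$ bits, with marginals bounded away from 0 and 1 and an interaction matrix of operator norm at most $\beta\le\beta_0<1/2$. The budget $\epsilon$ is fixed. Utility is the reduction in the mean square error of the sum, in the worst case over such priors. With unlimited interaction, the optimal utility of a local protocol is $\Theta(N/(1+\beta^2\log N))$. For fixed $\beta>0$ and $r$ rounds, it is $\Theta(\min\{r\sqrt N,\,N/\log N\})$. A trusted curator obtains $\Theta(N)$ for every such prior. Thus about $\sqrt N/\log N$ rounds are needed to exhaust the benefit of interaction, and no number of rounds closes the gap to the centralized model. The protocols are information-theoretic, and we do not claim that they are computationally efficient.

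## I. Introduction

Jiang, Li and Tandon [1] introduced LIP, a local form of information privacy [2], to let a survey exploit a known prior. Their analysis assumes independent users, so the design problem splits into one problem per user [1, Proposition 2]. For uniform bits, their mechanism removes a fraction $(1-e^{-\epsilon})^2$ of the prior variance of the sum. They also report a modest gap to the centralized model, and they leave correlated users to future work. The later version [3] adds latent variables and uncertain priors, but keeps users independent.

Under correlation, each report also carries information about other people. The users must then coordinate, as the following example suggests.

**Example 1.** One user, the hub, holds a uniform bit. Each of $n=10^6$ other users has correlation $\pm\tanh(0.0004)$ with the hub, half of them with each sign. Given the hub, they are independent. This prior is within $0.08$ nats of the i.i.d. uniform prior in relative entropy. Take $\epsilon=1$.

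If the users were independent, the mechanism of [1] would remove 40% of the variance of the sum. Here, some of its outcomes push the hub's posterior log-odds beyond 500. By Theorem 2 below, every one-round protocol that protects the hub removes less than 0.4% of the variance.

Interaction is a natural remedy: collect a few reports, update the posterior, and choose whom to ask next. We determine how far this remedy goes.

The closest earlier work is by Ghosh and Kleinberg [4]. They view a private release as an external field applied to a spin system. They show that differential privacy gives a comparable posterior-to-prior guarantee when the row sums of an influence matrix are bounded below one. This Dobrushin-type condition can fail badly for our priors, whose absolute row sums can be of order $\beta\sqrt N$.

Other work treats general correlated secrets [5], local mechanisms for Markov chains [6], and leakage through correlation under local differential privacy (LDP) [7]. The power of interaction has been studied under LDP [8], recently also for dependent data [9]. In that model, the constraint on a user's own reports does not involve the reports of others. To our knowledge, no earlier work determines a tradeoff between rounds and accuracy under a posterior-to-prior guarantee.

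We make three contributions, all for the class of priors described in the abstract.

(1) We construct a prior with uniform marginals on which every private local protocol has utility $O(N/(\beta^2\log N))$. The bound allows any number of rounds, repeated reports and arbitrary finite message alphabets. On a second prior, $r$ rounds give utility $O(r\sqrt N/\beta)$.

(2) For every prior in the class, we give an $r$-round protocol with utility $\Omega(\min\{r\sqrt N,N/\log N\})$, in which each user sends at most one bit. A second protocol matches the dependence on $\beta$ when rounds are unlimited.

(3) We show that a trusted curator always obtains $\Theta(N)$. Hence local protocols match the centralized order for all priors in the class exactly when $\beta=O(1/\sqrt{\log N})$.

Section II defines privacy, and Section III sets up the problem. Section IV derives the tradeoff, Section V evaluates one bound numerically, and Section VI concludes. The longer proofs are in the appendices.

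## II. Privacy Definitions

**Definition 1 ($\epsilon$-LIP [1]).** A mechanism with input $X$ and output $Y$ is $\epsilon$-LIP if $\Pr(X=x\mid Y=y)/\Pr(X=x)\in[e^{-\epsilon},e^{\epsilon}]$ for all $x$ and all possible $y$.

The curator sees everybody's reports, so we impose this bound given the whole transcript.

**Definition 2 ($\epsilon$-private protocol).** A protocol with inputs $X_1,\dots,X_N$ and transcript $\Pi$ is $\epsilon$-private if, for every user $i$, value $x$ and transcript $\pi$ of positive probability,
$$
e^{-\epsilon}\le\frac{\Pr(X_i=x\mid\Pi=\pi)}{\Pr(X_i=x)}\le e^{\epsilon}.
$$

This is the guarantee that [1, Definition 4] requires of a trusted curator. For independent users and one round of local reports, it is equivalent to Definition 1 for each user. For correlated users, applying Definition 1 to each report separately does not suffice, as Example 1 shows.

## III. Models and Problem Formulation

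### A. System and Threat Models

User $i$ holds $X_i\in\{\pm1\}$. The curator estimates $S=\sum_iX_i$, which is equivalent to counting the positive answers.

Fix $\epsilon>0$, $p_0\in(0,1/2]$ and $\beta_0\in(0,1/2)$. For $0\le\beta\le\beta_0$, let $\mathcal P_N(\beta)$ be the set of priors
$$
\mu(x)\propto\exp\left(\tfrac12x^{\mathsf T}Jx+g^{\mathsf T}x\right)
$$
such that $J$ is symmetric with zero diagonal, $\|J\|_{\rm op}\le\beta$, and $p_0\le\Pr(X_i=1)\le1-p_0$ for all $i$. The prior is known to everyone.

A *local protocol* runs in rounds. In each round, fresh public coins are drawn and every user publishes a message from a finite alphabet. The law of a message may depend on its sender's bit, the public coins so far and all earlier rounds. Given these, the messages of a round are independent. A silent user sends a constant. The transcript $\Pi$ consists of all public coins and messages.

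Constants depend only on $(\epsilon,p_0,\beta_0)$ unless stated otherwise, and $N$ is sufficiently large in terms of these. The constant $C$ may change from line to line, and logarithms are natural. We put
$$
\rho=1-e^{-\epsilon},\quad \Lambda=\operatorname{artanh}\rho,\quad \rho_0=2p_0\rho,\quad \bar\rho=1-2p_0e^{-\epsilon},\quad K=\frac1{1-2\beta_0}.
$$

### B. Privacy and Utility Definitions

Privacy is measured by Definition 2. As in [1], the curator uses the estimator $E[S\mid\Pi]$. The *utility* is the reduction in mean square error,
$$
G=\operatorname{Var}(S)-E\left(S-E[S\mid\Pi]\right)^2=\operatorname{Var}\left(E[S\mid\Pi]\right).
$$

### C. Problem Formulation

We study
$$
\mathcal G_r(N,\beta)=\inf_{\mu\in\mathcal P_N(\beta)}\ \sup\{G:\ \epsilon\text{-private local protocols with }r\text{ rounds}\}.
$$
We write $\mathcal G_\infty$ when any finite number of rounds is allowed. The protocol may depend on $\mu$.

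For $h\in\mathbb R^N$, let $\mu_h(x)\propto\mu(x)e^{h^{\mathsf T}x}$ be the *tilt* of $\mu$, and let $m(h)$ be its mean. A *partial transcript* consists of some completed rounds and any subset of the messages of the next round. Its likelihood is a product $\prod_i\psi_i(x_i)$, so its posterior is $\mu_h$ with
$$
h_i=\tfrac12\log\frac{\psi_i(1)}{\psi_i(-1)}.
$$
Only messages of user $i$ change $h_i$.

A partial posterior is an average of final posteriors. In a private protocol it therefore also satisfies Definition 2. In particular, $h$ is finite and $\|m(h)\|_\infty\le\bar\rho$. For uniform marginals, privacy is equivalent to $\|m(h)\|_\infty\le\rho$. In general, since $1+\rho\le e^\epsilon$, a sufficient condition for privacy is
$$
\|m(h)-m(0)\|_\infty\le\rho_0. \tag{1}
$$

The decomposition in [1] extends to interactive protocols.

**Proposition 1.** For independent users, one round is optimal. For uniform bits, the optimal utility is $\rho^2N$.

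*Proof.* The posterior is a product, so the posterior means $m_i$ are uncorrelated and $G=\sum_i\operatorname{Var}(m_i)$. Privacy confines $m_i$ to an interval containing $m_i(0)$. The variance is largest when $m_i$ takes only the two endpoint values, and a one-round binary mechanism achieves this. For uniform bits the interval is $[-\rho,\rho]$. ∎

For correlated users we rely on one outside result. Write $D_jf=\frac12(f|_{x_j=1}-f|_{x_j=-1})$. Eldan, Koehler and Zeitouni [10, Theorem 1] prove that an Ising measure with interaction matrix $0\preceq J'\prec I$ and any external field satisfies
$$
(1-\|J'\|_{\rm op})\operatorname{Var}(f)\le\sum_jE\operatorname{Var}(f\mid X_{-j}).
$$
See also the earlier inequality of [11]. Taking $J'=J+\beta I$, which does not change the measure, we obtain for every tilt $\nu$ of $\mu\in\mathcal P_N(\beta)$
$$
\operatorname{Var}_\nu(f)\le K\sum_jE_\nu(D_jf)^2. \tag{2}
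$$
In particular, $\|\operatorname{Cov}_\nu(X)\|_{\rm op}\le K$ and $\operatorname{Var}_\nu((JX)_i)\le K\beta^2$.

**Lemma 1.** There are constants $C,\kappa,\delta>0$ such that the following hold whenever $\nu=\mu_h$ has $\|m(h)\|_\infty\le\bar\rho$.

(a) $|E_\nu(JX)_i+g_i+h_i|\le C$ for every $i$.

(b) $\operatorname{Var}_\nu(S)\ge\kappa N$.

(c) The numbers $s_j=\operatorname{Cov}_\nu(S,X_j)$ satisfy $\|s\|_2\le K\sqrt N$. Moreover, $\sum_{j\in A}s_j\ge\kappa N/2$ for every set $A$ that omits at most $\delta N$ users.

The proof is in Appendix A.

## IV. Privacy-Utility Trade-off

Our main result is the following.

**Theorem 1.** Fix $\epsilon$, $p_0$ and $\beta_0$ as above.

(a) Uniformly in $0\le\beta\le\beta_0$,
$$
\mathcal G_\infty(N,\beta)=\Theta\left(\frac{N}{1+\beta^2\log N}\right).
$$

(b) For each fixed $\beta\in(0,\beta_0]$, uniformly in $r\ge1$ and with constants that may also depend on $\beta$,
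$$
\mathcal G_r(N,\beta)=\Theta\left(\min\left\{r\sqrt N,\ \frac N{\log N}\right\}\right).
$$

We prove the two converses first and then give the two protocols.

### A. Limits of Local Protocols

Both converses use *hub priors*. There are $M$ hubs with bits $V_i$ and $n$ leaves with bits $U_j$. The other $N-M-n$ users are independent and uniform. Choose an $M\times n$ sign matrix $(w_{ij})$ whose rows are orthogonal and whose columns come in opposite pairs. Set
$$
\mu(u,v)\propto\exp\Big(b\sum_{i,j}w_{ij}v_iu_j\Big),\qquad b=\beta/\sqrt n .
$$
Then $\|J\|_{\rm op}=\beta$, and all marginals are uniform by symmetry.

In the converses we fix the public coins. Each value of the coins gives a private protocol, and $G$ is the average of their utilities.

Let $\theta_j=b\sum_iw_{ij}V_i$. Given $V$ and a partial transcript, the leaves are independent with means $\tanh(h_j+\theta_j)$. Define
$$
\eta_j=\tanh(h_j+\theta_j)-\tanh\theta_j .
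$$

**Lemma 2.** For a hub prior, $G\le M^2+(N-M-n)+E\|\eta\|_2^2$, where $\eta$ is evaluated at the final transcript.

*Proof.* Revealing $V$ to the curator can only increase the utility. Opposite columns cancel, so $E[S\mid V]=\sum_iV_i$, which has variance at most $M^2$. Given $V$, the other users have a product prior and a product posterior. The changes in their means are therefore uncorrelated. An isolated user contributes at most 1, and leaf $j$ contributes $E\eta_j^2$. ∎

The *star* is the hub prior with $M=1$ and even $n\in\{N-1,N-2\}$.

**Theorem 2.** Let $0<\beta\le\beta_0$. On the star, every $\epsilon$-private local protocol with $r$ rounds has
$$
G\le2+2r\Lambda e^{3b}\coth b=O(r\sqrt N/\beta).
$$

*Proof.* Give the hub index 0. Summing out the leaves shows that its posterior mean satisfies
$$
\operatorname{artanh}m_0=h_0+\sum_jw_{0j}\operatorname{artanh}(\tanh b\,\tanh h_j).
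$$
Privacy confines this quantity to $[-\Lambda,\Lambda]$.

Fix the history before a round. Let $h_j^-$ and $h_j^+$ be the smallest and largest values of $h_j$ that the next message of leaf $j$ can produce. The current value lies between them, because a likelihood ratio takes both a value $\le1$ and a value $\ge1$.

Every possible message has positive probability under both inputs. Hence every combination of leaf messages is possible. Compare the two combinations that maximize and minimize $m_0$, leaving out the hub's new message. Since $\operatorname{artanh}'\ge1$,
$$
\tanh b\sum_j\left(\tanh h_j^+-\tanh h_j^-\right)\le2\Lambda .
$$

We have $\operatorname{sech}^2(z\pm b)\le e^{2b}\operatorname{sech}^2z$, so one round changes $\eta$ by at most $2\Lambda e^{2b}\coth b$ in $\ell_1$ norm. Also $|\eta_j|\le1+\tanh b\le e^b$. Thus $\|\eta\|_2^2\le2r\Lambda e^{3b}\coth b$, and Lemma 2 applies. ∎

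This argument gives nothing once the rounds are numerous. The next theorem uses many hubs to obtain a barrier that interaction cannot cross.

**Theorem 3.** Let $0<\beta\le\beta_0$. There is a hub prior on which every $\epsilon$-private local protocol, with any number of rounds, has
$$
G\le \frac{CN}{\beta^2\log N}.
$$

The full proof is in Appendix B. It has three ingredients.

1. There are about $N^{1/4}$ hubs, and the pairwise products of their sign patterns are orthogonal.
2. Privacy forces the conditional field at all but $O(1)$ hubs, in expectation, to stay below a constant throughout the protocol.
3. Each hub has a mean-one exponential martingale, and the average of these martingales concentrates for every protocol. With bounded fields, the average can stay near one only if $\|\eta\|_2^2=O(N/(\beta^2\log N))$.

### B. Matching Protocols

A *report of strength $c$* is a bit $Y_j$ with $\Pr(Y_j=y\mid X_j=x)=e^{cxy}/(2\cosh c)$. It adds $cY_j$ to $h_j$.

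**Theorem 4.** For every $\mu\in\mathcal P_N(\beta_0)$ and $r\ge1$, there is an $\epsilon$-private local protocol with at most $r$ rounds and
$$
G=\Omega\left(\min\{r\sqrt N,\ N/\log N\}\right).
$$
Each user sends at most one report, of constant strength.

The full proof is in Appendix C. Its steps are as follows.

1. Inequality (2) bounds the finite differences of the posterior mean to all orders.
2. Consequently, a random batch of about $\sqrt N$ users is usually safe for everyone, under *every* outcome of its reports.
3. When a user's posterior has drifted, the few users with a large current influence on it are left out of the next batch.
4. With this rule, the protocol runs for $\sqrt N/\log N$ rounds with high probability, and each round gains $\Omega(\sqrt N)$.

Very weak dependence allows more.

**Theorem 5.** There is a constant $\beta_1>0$ such that, for $\beta\le\min\{\beta_0,\beta_1\}$, every $\mu\in\mathcal P_N(\beta)$ admits an $\epsilon$-private local protocol with $G=\Omega(N/(1+\beta^2\log N))$.

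This protocol collects one weak report per round and may ask a user repeatedly. The proof is in Appendix D.

*Proof of Theorem 1.* Part (b) follows from Theorems 2, 3 and 4. The upper bound in (a) follows from Theorem 3 and $G\le\operatorname{Var}(S)\le KN$. The lower bound in (a) follows from Theorem 5 if $\beta\le\beta_1$, and from Theorem 4 otherwise. ∎

### C. Centralized Information Privacy

**Proposition 2.** For every $\mu\in\mathcal P_N(\beta_0)$, a trusted curator can publish one bit that satisfies Definition 2 and has $G=\Theta(N)$.

*Proof.* Let $t$ be a median of $S$. Let $\phi(S)=\operatorname{sign}(S-t)$, with $\phi(t)\in[-1,1]$ chosen so that $E\phi=0$. Publish $Y=\pm1$ with probabilities $(1\pm\rho\phi(S))/2$. The posterior-to-prior ratio of the whole database lies in $[1-\rho,1+\rho]$, so Definition 2 holds.

Write $\bar S=S-ES$. The utility is
$$
G=\rho^2(E|S-t|)^2\ge\rho^2(E|\bar S|)^2/4 .
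$$
Lemma 1 gives $E\bar S^2\ge\kappa N$. Since $D_j(\bar S^2)=2(\bar S-X_j)$, inequality (2) gives $E\bar S^4\le CN^2$. By Hölder's inequality, $(E|\bar S|)^2\ge(E\bar S^2)^3/E\bar S^4=\Omega(N)$. Finally, $G\le\operatorname{Var}(S)\le KN$. ∎

## V. Evaluation

Theorem 2 has explicit constants, so we can evaluate it without simulation. The table takes $\epsilon=1$, $\beta=0.4$ and $N=n+1$.

| $n$ | Optimal utility, independent users | One-round utility on the star | Rounds needed on the star for half the independent utility |
|---|---|---|---|
| $10^4$ | $\approx 3{,}996$ | $\le379$ | $\ge6$ |
| $10^6$ | $\approx 399{,}577$ | $\le3{,}732$ | $\ge54$ |

The second row is Example 1. There, $\operatorname{Var}(S)=N-n\tanh^2b$, and the relative entropy to the uniform prior is $n(b\tanh b-\log\cosh b)\le\beta^2/2$. The constants in Theorems 3–5 have not been optimized, and those results should be read asymptotically.

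## VI. Conclusion and Future Work

For independent users, interaction adds nothing to the survey mechanism of [1]. For Ising priors with any fixed small interaction norm, the worst-case utility instead grows linearly in the number of rounds, up to order $\sqrt N/\log N$ rounds. It then saturates a factor of order $\log N$ below the utility of a trusted curator.

These results concern binary data, a known prior, a fixed budget and a guarantee that holds for every transcript. We have not determined the joint dependence on $r$ and a vanishing $\beta$, or the sharp dependence on $\epsilon$. Other open directions are efficient implementation, guarantees that may fail with small probability, and priors with only positive interactions.

## Appendix A: Proof of Lemma 1

All moments are under $\nu$. Let $Z_i=(JX)_i+g_i+h_i$. Then $E[X_i\mid X_{-i}]=\tanh Z_i$ and $\operatorname{Var}Z_i\le K$.

(a) Choose $t$ with $K/t^2=(1-\bar\rho)/4$. By Chebyshev's inequality,
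$$
\bar\rho\ge E\tanh Z_i\ge\tanh(EZ_i-t)-2K/t^2 .
$$
Hence $\tanh(EZ_i-t)\le(1+\bar\rho)/2<1$, which bounds $EZ_i$ from above. The lower bound is symmetric.

(b) By (a) and Chebyshev's inequality, $E\operatorname{sech}^2Z_i\ge\kappa_0$ for a constant $\kappa_0>0$. Put $\zeta=\sum_i(X_i-\tanh Z_i)$. Its $i$th summand is orthogonal to every function of $X_{-i}$, so
$$
\operatorname{Cov}(S,\zeta)=\sum_iE\operatorname{sech}^2Z_i\ge\kappa_0N.
$$
By the mean value theorem,
$$
D_j\zeta=1-\sum_iJ_{ij}\operatorname{sech}^2Z_i+O\Big(\sum_iJ_{ij}^2\Big).
$$
Since $\|J\|_{\rm op}\le1$, this gives $\sum_j(D_j\zeta)^2\le CN$. Thus $\operatorname{Var}\zeta\le CN$ by (2), and Cauchy–Schwarz proves (b).

(c) We have $s=\operatorname{Cov}(X)\mathbf 1$, so $\|s\|_2\le K\sqrt N$. Also $\sum_js_j=\operatorname{Var}(S)\ge\kappa N$. Omitting at most $\delta N$ terms loses at most $K\sqrt\delta N$. Take $\delta=(\kappa/2K)^2$. ∎

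## Appendix B: Proof of Theorem 3

The sign patterns are the classical dual BCH construction, as in [12]. Step 3 adapts the usual second-moment method for averages of likelihood ratios.

**Step 1: the prior.** Let $M$ be the power of two with $N^{1/4}/2<M\le N^{1/4}$. Let $n$ be the largest multiple of $2M^2$ not exceeding $N-M$. Index the hubs by the field $\mathbb F_M$. Assign each label $(a,a',s)\in\mathbb F_M^2\times\{\pm1\}$ to equally many leaves. For a leaf $j$ with this label, put
$$
w_{ij}=s\,(-1)^{\operatorname{Tr}(ai+a'i^3)} .
$$
The columns come in opposite pairs.

For $i\ne i'$, the pair $(i+i',\,i^3+i'^3)$ is nonzero. It also determines $\{i,i'\}$, because $i^3+i'^3=(i+i')^3+ii'(i+i')$. The vectors $(w_{ij}w_{i'j})_j$ are therefore distinct nontrivial characters. In particular, the rows of $w$ are orthogonal.

For $u\in\mathbb R^n$, let $\Phi_{ii'}(u)=\frac1n\sum_ju_jw_{ij}w_{i'j}$. Bessel's inequality gives
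$$
\sum_{i\ne i'}\Phi_{ii'}(u)^2\le2\|u\|_\infty^2. \tag{3}
$$
By Lemma 2, $G\le3\sqrt N+E\|\eta\|_2^2$.

**Step 2: almost all hub fields stay bounded.** Reveal the messages one at a time. Let $\mathcal F_k$ be generated by $V$ and the first $k$ messages. Each $\eta_j$ is an $\mathcal F_k$-martingale that starts at zero and changes only at messages of leaf $j$.

For a hub $i$, define
$$
z_i=b\sum_jw_{ij}\tanh(h_j+\theta_j),\qquad \xi_i=V_ih_i+bV_i\sum_jw_{ij}\eta_j .
$$
Here $z_i=E[(JX)_i\mid\mathcal F_k]$. At a message of hub $i$, the conditional mean of $V_i\Delta h_i$ is half a relative entropy, so it is nonnegative. Hence $\xi_i$ is a submartingale starting at zero.

A leaf's message changes $\xi_i$ by at most $2b\le1$. A message of hub $i$ changes $\operatorname{artanh}m_i$ by exactly $\Delta h_i$, so privacy gives $|\Delta h_i|\le2\Lambda$. Thus all steps of $\xi_i$ are at most $1+2\Lambda$ in size.

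Consider the final time, and let $t_j=\tanh h_j$. Taylor's theorem gives
$$
\tanh(h_j+\theta_j)=t_j+(1-t_j^2)\theta_j+O(\theta_j^2).
$$
By orthogonality, $b\sum_j\theta_j^2=b\beta^2M\le1$. Writing $t^2=(t_j^2)_j$, we obtain
$$
z_i=b\sum_jw_{ij}t_j-\beta^2R_i+O(1),\qquad R_i=\sum_{i'\ne i}\Phi_{ii'}(t^2)V_{i'} .
$$
The first sum is determined by $\Pi$. The same expansion at $h=0$ shows that the initial value of $z_i$ is $O(1)$. Lemma 1(a) gives $|E[z_i\mid\Pi]+h_i|\le C$. Therefore, for a constant $C_1\ge0$, the final value of $\xi_i$ satisfies
$$
\xi_i\le C_1+\big|R_i-E[R_i\mid\Pi]\big| .
$$
By (2) and (3), $\sum_i\operatorname{Var}(R_i\mid\Pi)\le2K$.

Let $\Omega_i$ be the event that $\xi_i$ never reaches $C_1+1$. Doob's inequality for the submartingale $(\xi_i-C_1)_+^2$ gives
$$
\sum_i\Pr(\Omega_i^c)\le2K. \tag{4}
$$
Up to and including the first time it reaches $C_1+1$, we have $\xi_i\le C_2:=C_1+2+2\Lambda$.

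**Step 3: an average of martingales concentrates.** Set $\lambda=\log M/(4C_2)$ and $\bar L=e^{\lambda C_2}=M^{1/4}$. Let $H_i$ be the product, over the messages of hub $i$ so far, of
$$
\frac{e^{\lambda V_i\Delta h_i}}{E[e^{\lambda V_i\Delta h_i}\mid\mathcal F_{k-1}]},
$$
where $k$ is the index of the message. This is a mean-one martingale. By Jensen's inequality each denominator is at least one, so $H_i\le e^{\lambda V_ih_i}$.

Put $x_{ij}=\lambda bV_iw_{ij}\eta_j$, so that $|x_{ij}|\le2\lambda b\le1/4$. For $i\ne i'$, define
$$
L_i=H_i\prod_j(1+x_{ij}),\qquad L_{ii'}=H_iH_{i'}\prod_j(1+x_{ij}+x_{i'j}).
$$
Each message changes at most one factor in each product. Both products are therefore positive mean-one martingales. Using $\log(1+x)\le x-x^2/4$,
$$
L_i\le\exp\left(\lambda\xi_i-\frac{\lambda^2\beta^2\|\eta\|_2^2}{4n}\right). \tag{5}
$$

At the final time, let $\Psi=\frac1M\sum_iL_i\mathbf 1_{\Omega_i}$. Stop $L_i$ when $\xi_i$ first reaches $C_1+1$. The stopped value is at most $\bar L$, so $E[L_i\mathbf 1_{\Omega_i}]\ge1-\bar L\Pr(\Omega_i^c)$. By (4),
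$$
E\Psi\ge1-2K\bar L/M .
$$

For the second moment, write $\eta^2=(\eta_j^2)_j$ and note that
$$
\log\frac{L_iL_{i'}}{L_{ii'}}=\sum_j\log\left(1+\frac{x_{ij}x_{i'j}}{1+x_{ij}+x_{i'j}}\right)
=\lambda^2\beta^2V_iV_{i'}\Phi_{ii'}(\eta^2)+O\left(\frac{\lambda^3}{\sqrt n}\right).
$$
On $\Omega_i\cap\Omega_{i'}$ we have $L_iL_{i'}\le\bar L^2$. Since $1-e^{-x}\le|x|$, on this event
$$
L_iL_{i'}\le L_{ii'}+\bar L^2\left(\lambda^2|\Phi_{ii'}(\eta^2)|+C\lambda^3/\sqrt n\right).
$$
By (3) and Cauchy–Schwarz, $\sum_{i\ne i'}|\Phi_{ii'}(\eta^2)|\le6M$ for every outcome. The diagonal terms contribute at most $\bar L^2/M$ to $E\Psi^2$. As $EL_{ii'}=1$ and $\sqrt n\ge M$, it follows that
$$
E\Psi^2\le1+C\bar L^2\lambda^3/M .
$$
Combining the two moment bounds,
$$
\Pr(\Psi<1/2)\le4E(\Psi-1)^2\le CN^{-1/8}\log^3N .
$$

**Step 4: conclusion.** If $\Psi\ge1/2$, then $\Omega_i$ holds and $L_i\ge1/2$ for some hub $i$. By (5),
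$$
\|\eta\|_2^2\le\frac{4n(\lambda C_2+\log2)}{\lambda^2\beta^2}\le\frac{CN}{\beta^2\log N}.
$$
Otherwise we use $\|\eta\|_2^2\le4N$. Hence
$$
G\le \frac{CN}{\beta^2\log N}+CN^{7/8}\log^3N+3\sqrt N .
$$
Since $\beta<1$, the last two terms are absorbed into the first. ∎

## Appendix C: Proof of Theorem 4

Set
$$
d=\rho_0/85,\qquad \gamma=d/2,\qquad c=\frac{\gamma}{2\sqrt K},\qquad p=N^{-1/2},\qquad \ell=\log N .
$$
All reports have strength $c$.

**Step 1: finite differences.** For $\sigma\in\{-1,0,1\}^N$, let $|\sigma|$ be the size of its support. Write $\tau\subseteq\sigma$ if $\tau$ is obtained from $\sigma$ by setting some entries to zero. For a tilt $\nu$, define
$$
F^\nu_\sigma=\sum_{\tau\subseteq\sigma}(-1)^{|\sigma|-|\tau|}\frac{\mathrm d\nu_{c\tau}}{\mathrm d\nu},\qquad \hat f(\sigma)=E_\nu[fF^\nu_\sigma].
$$
Möbius inversion gives
$$
E_{\nu_{c\sigma}}f=\sum_{\tau\subseteq\sigma}\hat f(\tau). \tag{6}
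$$

The next lemma is a finite-difference version of the known induction that bounds Appell polynomials by a Poincaré constant. Appell polynomials and Poincaré constants are studied together in, for example, [13], [14].

**Lemma 3.** If $\operatorname{Var}_\nu f\le1$, then $\sum_{|\sigma|=k}\hat f(\sigma)^2\le\gamma^{2k}k!$ for every $k\ge1$.

*Proof.* We show by induction on $k$, for all tilts $\nu$ at once, that every $F=\sum_{|\sigma|=k}\alpha_\sigma F^\nu_\sigma$ satisfies
$$
E_\nu F^2\le\gamma^{2k}k!\sum_\sigma\alpha_\sigma^2. \tag{7}
$$
The case $k=0$ is immediate. For $k\ge1$, we have $E_\nu F=0$.

Fix $j$ and $s=\pm1$. Let $\nu'=\nu_{cse_j}$ and $\varphi=\mathrm d\nu'/\mathrm d\nu$. If $\sigma_j=0$, then $D_jF^\nu_\sigma=0$. If $\sigma_j=s$, the terms with $\tau_j=0$ do not depend on $x_j$, and the others sum to $\varphi F^{\nu'}_{\sigma-se_j}$. Thus
$$
D_jF^\nu_\sigma=(D_j\varphi)\,F^{\nu'}_{\sigma-se_j}.
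$$
We have $|D_j\varphi|\le e^c\sinh c$ and $\varphi\ge e^{-2c}$. As $c\le1/8$, it follows that $(D_j\varphi)^2\le2c^2\varphi$.

Split $D_jF$ according to $s$, and apply the induction hypothesis under each $\nu'$. This gives
$$
E_\nu(D_jF)^2\le4c^2\gamma^{2k-2}(k-1)!\sum_{\sigma_j\ne0}\alpha_\sigma^2 .
$$
Summing over $j$ and using (2) proves (7), because $4Kc^2=\gamma^2$.

Finally, take $\alpha_\sigma=\hat f(\sigma)$. Then $\sum_\sigma\alpha_\sigma^2=\operatorname{Cov}_\nu(f,F)\le(E_\nu F^2)^{1/2}$, and (7) gives the claim. ∎

**Step 2: a random batch.** Fix a tilt $\nu$ and a user $i$, and take $f=X_i$. For $1\le|T|\le2\sqrt N$, let $a_T$ be the maximum of $|\hat f(\sigma)|$ over $\sigma$ with support $T$. Put $a_T=0$ for all other $T$.

Let $B_0$ contain each user independently with probability $p$, and let $\chi_j$ be the indicator of $j\in B_0$. Define
$$
W=\sum_Ta_T\prod_{l\in T}\chi_l,\qquad W_j=\sum_{T\ni j}a_T\prod_{l\in T\setminus\{j\}}\chi_l .
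$$
Suppose that $|B_0|\le2\sqrt N$ and that some members of $B_0$ report. By (6), their reports move $m_i$ by at most $W$. If the reports are revealed one at a time, the report of $j$ moves $m_i$ by at most $W_j$. Both bounds hold for every outcome.

We control these polynomials through their expected derivatives, as in [15]. Let $v_I=\sum_{T\supseteq I}p^{|T|-|I|}a_T$, and write $v_j=v_{\{j\}}$. Then
$$
W=\sum_Iv_I\prod_{l\in I}(\chi_l-p),\qquad W_j=\sum_{I\ni j}v_I\prod_{l\in I\setminus\{j\}}(\chi_l-p).
$$

A set of size $l$ lies in at most $N^{k-l}/(k-l)!$ sets of size $k$. A set of size $k$ contains $\binom kl$ sets of size $l$. The triangle inequality, Cauchy–Schwarz, Lemma 3 and $p\sqrt N=1$ therefore give
$$
\Big(\sum_{|I|=l}v_I^2\Big)^{1/2}\le\sqrt{l!}\sum_{k\ge\max(l,1)}\binom kl\gamma^k\le\sqrt{l!}\;d^{\max(l,1)} .
$$
In particular, $v_\emptyset\le d$ and $\sum_jv_j^2\le d^2$. Moreover,
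$$
\sum_{|I|\ge2}|I|\,p^{|I|}v_I^2\le\sum_{2\le l\le2/p}l\,p^ld^{2l}\,l!\le8p^2d^4, \tag{8}
$$
since consecutive terms of the middle sum have ratio at most $3d^2\le1/2$.

By (8), the part of $W$ of degree at least two has variance at most $4p^2d^4$. It exceeds $d$ with probability at most $4d^2/N$. For the linear part, take $\lambda=\ell/(2d)$. Then
$$
E\,e^{\lambda\sum_jv_j(\chi_j-p)}\le\exp\Big(p\sum_j(e^{\lambda v_j}-1-\lambda v_j)\Big)\le\exp\Big(p\,e^{\lambda d}\sum_j\frac{v_j^2}{d^2}\Big)\le e .
$$
So the linear part exceeds $3d$ with probability at most $eN^{-3/2}$.

Call $B_0$ *safe* if $|B_0|\le2\sqrt N$ and $W\le5d$ for every user $i$. By a union bound, $B_0$ is safe with probability at least $3/4$.

Call $j$ *heavy for $i$* if $v_j>d/\ell$. At most $\ell^2$ users are heavy for $i$. Safety and heaviness both depend on the current tilt $\nu$.

**Step 3: one round.** Given the current posterior $\nu$ and a set $A$ of eligible users, draw $B_0$ with public coins. If it is safe, the users in $B=B_0\cap A$ report. Otherwise everyone is silent. Let $\Delta_i$ be the resulting change in $m_i$. It has mean zero given $B_0$.

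**Lemma 4.** This round has the following properties.

(i) $|\Delta_i|\le5d$ always, and $E\Delta_i^2\le2pd^2$.

(ii) If no eligible user is heavy for $i$, then $E\exp(\pm\ell\Delta_i/(20d))\le1+p\ell^2$.

(iii) If the mean of $\nu$ lies in $[-\bar\rho,\bar\rho]^N$ and $A$ omits at most $\delta N$ users, then the change in the posterior mean of $S$ has variance $\Omega(\sqrt N)$.

*Proof.* (i) The first claim is the definition of safety. Put $Q=\sum_{j\in B}W_j^2$. Given a safe $B_0$, the change $\Delta_i$ is a sum of martingale increments bounded by the $W_j$. Hence, by orthogonality and Hoeffding's lemma,
$$
E[\Delta_i^2\mid B_0]\le Q,\qquad E[e^{\lambda\Delta_i}\mid B_0]\le e^{\lambda^2Q/2}.
$$
These bounds also hold for unsafe $B_0$, where $\Delta_i=0$.

The variable $W_j$ is independent of $\chi_j$ and has mean $v_j$. By (8),
$$
E\sum_j\chi_j(W_j-v_j)^2\le8p^2d^4 . \tag{9}
$$
Thus $EQ\le pd^2+8p^2d^4\le2pd^2$.

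(ii) Let $\lambda=\pm\ell/(20d)$, and define
$$
Z_1=\frac{\ell^2}{d^2}\sum_{j\in B}v_j^2,\qquad Z_2=\frac{\ell^2}{d^2}\sum_{j\in B}(W_j-v_j)^2 .
$$
Each summand of $Z_1$ is at most one. If $Z_1>2$, the products of ordered pairs of distinct summands therefore add up to at least $Z_1^2-Z_1>2$. Their expected total is at most $p^2\ell^4$, so $\Pr(Z_1>2)\le p^2\ell^4/2$. By (9), $\Pr(Z_2>1)\le8p^2d^2\ell^2$.

Outside these two events, $Q\le6d^2/\ell^2$, so $e^{\lambda^2Q/2}\le1+\lambda^2Q$. On them, we use $e^{\lambda\Delta_i}\le N^{1/4}$. Altogether,
$$
Ee^{\lambda\Delta_i}\le1+2\lambda^2pd^2+N^{1/4}p^2\ell^4\le1+p\ell^2 .
$$

(iii) By Lemma 1(c), the sum $\sum_{j\in B}s_j$ has mean at least $\kappa\sqrt N/2$ and variance at most $K^2\sqrt N$. So with probability at least $1/2$, the batch is safe and this sum is at least $\kappa\sqrt N/4$.

For such a batch, let $Y_B$ be the sum of the reports. Then
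$$
\operatorname{Cov}(S,Y_B)\ge\tanh(c)\,\kappa\sqrt N/4,\qquad \operatorname{Var}(Y_B)\le2(1+K)\sqrt N .
$$
The best linear estimate of $S$ from $Y_B$ already has variance $\Omega(\sqrt N)$. The conditional mean does at least as well. ∎

**Step 4: the protocol.** Run $r_0=\min\{r,\lfloor\sqrt N/\ell\rfloor\}$ rounds. We protect endangered users by withholding their neighbors, in the spirit of Beck's freezing method [16].

- User $i$ is permanently *flagged* once $|m_i-m_i(0)|\ge15d$ at the end of a round.
- A user is eligible if she has not yet reported and is not currently heavy for any flagged user.
- The protocol halts if more than $N/\ell^{5/2}$ users are flagged, or if $\|m-m(0)\|_\infty>80d$.

By Lemma 4(i), we always have $\|m-m(0)\|_\infty\le85d=\rho_0$. The protocol is therefore private by (1).

Next we bound the probability of halting. With $\lambda=\pm(\log\ell)/(5d)$, Lemma 4(i) gives, conditionally on the past,
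$$
Ee^{\lambda\Delta_i}\le1+\frac{E\Delta_i^2}{25d^2}\,e^{5d|\lambda|}\le1+p\ell .
$$
Since $(1+p\ell)^{r_0}\le e$, Doob's inequality shows that user $i$ is flagged with probability at most $2e/\ell^3$. By Markov's inequality, the first halting condition has probability $O(\ell^{-1/2})$.

When $i$ becomes flagged, $|m_i-m_i(0)|<20d$. Lemma 4(ii) applies to all later rounds, and $(1+p\ell^2)^{r_0}\le N$. By Doob's inequality, the later increments move $m_i$ by $60d$ with probability at most $2N\cdot N^{-3}$. So the second halting condition has probability at most $2/N$.

Before halting, $\|m\|_\infty\le\bar\rho$, and at most $2r_0\sqrt N+N/\sqrt\ell\le\delta N$ users are ineligible. Thus Lemma 4(iii) applies to each round with probability at least $1/2$. The increments of the posterior mean of $S$ are orthogonal, so $G=\Omega(r_0\sqrt N)$. ∎

## Appendix D: Proof of Theorem 5

Put $\alpha=\rho_0/4$, $\beta_1=\alpha/(4K)$ and $c=1/\log N$. Let
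$$
q=\frac{q_0}{1+\beta^2\log N},\qquad r_1=\lfloor qN/c^2\rfloor,
$$
where $q_0\in(0,1)$ is a small constant chosen below. Write $z_i(h)=E_{\mu_h}(JX)_i$.

**Step 1: the protocol.** Call user $j$ *retired* if $|h_j|>\alpha$. In each of $r_1$ rounds, choose a user uniformly at random. Unless she is retired, she sends a report of strength $c$. Halt if $\|z(h)-z(0)\|_\infty>\alpha$, or if more than $\delta N$ users are retired.

A report $y$ from user $j$ has probability $(1+ym_j\tanh c)/2$. It changes the posterior mean of any $f$ by
$$
\frac{y\tanh(c)\operatorname{Cov}_{\mu_h}(f,X_j)}{1+ym_j\tanh c}. \tag{10}
$$
For $f=(JX)_i$, inequality (2) gives $\sum_j\operatorname{Cov}_{\mu_h}(f,X_j)^2\le K^2\beta^2$. The increments of the martingale $z_i$ are therefore at most $2cK\beta\le\alpha c/2$ in size. Their conditional variance is at most $4c^2K^2\beta^2/N$.

**Step 2: privacy.** We have $m_i(h)=E_{\mu_h}\tanh((JX)_i+g_i+h_i)$ and $\operatorname{Var}_{\mu_h}((JX)_i)\le K\beta^2$. Since $\tanh$ is 1-Lipschitz, at all times
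$$
|m_i(h)-m_i(0)|\le|z_i(h)-z_i(0)|+|h_i|+2\sqrt K\beta
\le\left(\alpha+\frac{\alpha c}2\right)+(\alpha+c)+\frac\alpha2\le\rho_0 .
$$
Privacy follows from (1).

**Step 3: halting is unlikely.** Take $\lambda=\pm2\log N/\alpha$. Then $|\lambda\Delta z_i|\le1$, and $e^x\le1+x+x^2$ gives
$$
Ee^{\lambda(z_i-z_i(0))}\le\exp(4\lambda^2K^2\beta^2q)\le\sqrt N
$$
for small enough $q_0$. By Doob's inequality and a union bound, the first halting condition has probability at most $2N^{-1/2}$.

Given $X$ and the past, each increment of $h_j$ has mean at most $c^2/N$ in absolute value and second moment at most $c^2/N$. Thus $E|h_j|\le q+\sqrt q\le2\sqrt{q_0}$ at the end. A retired user's field never changes again. By Markov's inequality, the second halting condition has probability at most $2\sqrt{q_0}/(\alpha\delta)$, which is at most $1/4$ for small $q_0$.

**Step 4: utility.** Before halting, let $A$ be the set of users who are not retired. By (10), Cauchy–Schwarz and Lemma 1(c), one round changes the posterior mean of $S$ with conditional variance at least
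$$
\frac{\tanh^2c}{N}\sum_{j\in A}s_j^2\ge\frac{\kappa^2\tanh^2c}{4}.
$$
All $r_1$ rounds are run with probability at least $1/2$. Hence $G=\Omega(r_1c^2)=\Omega(qN)$. ∎
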